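# When Is a Compatible Critic Robust? Hidden Convexity in Actor-Critic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic bandits are used in mobile health both to learn a policy and to test which variables the policy needs. Kim, Yang and Kim (2022) proposed to protect such tests against a wrong reward model by letting a penalized softmax actor maximize a compatible linear critic. We ask for which context distributions this actor is able to return the optimal policy, whatever the reward. For continuous contexts, we show that it can do so exactly when the penalty is a convex function of the mean feature vector. Otherwise, under a quadratic penalty, some reward makes the regret linear and sends the coverage of confidence regions to zero, however the critic is trained.

For two arms we make the condition explicit. Every elliptical distribution is robust under the ridge penalty up to the sharp condition number $10.725\ldots$. A distribution that is robust under every linear recoding of its features must be elliptical, and one exists if and only if the dimension is at most $42$. Among penalties that average a function of the logit, only entropy is robust for all distributions.

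## 1 Introduction

In an actor-critic bandit, the critic fits a reward model and the actor selects the softmax policy with the largest penalized reward under that model. Lei et al. (2017) derived the limiting distribution of the actor's parameter when the critic is correctly specified. Their result gives a way to test whether a variable is worth collecting.

Kim, Yang and Kim (2022), henceforth KYK, extended this approach to misspecified rewards using the compatible critic of Sutton et al. (1999). Their construction rests on the assertion that the optimal policy maximizes the actor's objective when the critic is fitted at that policy. Compatibility, however, only makes the optimal policy a *stationary point* of this objective. The objective is not concave, and the actor maximizes it globally. There may therefore be policies that the actor never returns, whatever the critic reports.

We determine when such policies exist and when they can be optimal. Our contributions are the following.

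- For any number of arms, robustness to all rewards is equivalent to the convexity of one function that does not involve the rewards (Theorem 1). When convexity fails, no method of training the linear critic restores consistency (Corollary 1).
- For two arms with elliptical contexts, we find the exact threshold on the condition number and its sharp distribution-free value (Theorem 2).
- For two arms, we characterize the distributions that are robust in all linear coordinates. They exist exactly in dimensions $d\le 42$ (Theorem 3).
- For two arms, entropy is the only penalty on the logits that needs no condition on the contexts (Theorem 4).

### 1.1 Related Works on Misspecified Critics

Alternating approximate evaluation with greedy improvement can cause oscillation or convergence to a poor policy (de Farias and Van Roy, 2000; Young and Sutton, 2020). In contextual bandits, Guo and Xu (2025) show that misspecification can prevent policy convergence and invalidate inference, and they give sufficient conditions for convergence. These results concern the dynamics of particular updates. The obstruction studied here applies to every critic update, and our conditions are necessary and sufficient.

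Banerjee and Gopalan (2023) identify reward instances on which misspecified bandit algorithms still succeed. Vaswani et al. (2023) give conditions on the critic's error under which a policy update is an improvement. We allow arbitrary rewards and characterize the contexts instead.

Several of our tools have precedents. Convexity after a change of variables is a familiar device in policy optimization (Zhang et al., 2020). The link between convexity and the uniqueness of all linearly tilted optima is classical in convex analysis. Elliptical designs are known to protect regression against a wrong link function (Li and Duan, 1989; see also Eaton, 1986). The sufficiency of entropy in Theorem 4 is the Gibbs variational principle, and Fudenberg, Iijima and Strzalecki (2015) characterize entropy by a different, choice-theoretic property. To our knowledge, the characterizations below are new.

## 2 Preliminaries

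### 2.1 Problem Formulation

In each round the agent sees contexts $b=(b_1,\dots,b_N)$ with $b_i\in\mathbb R^d$, pulls an arm $i$, and receives a reward $r_i$. Rounds are i.i.d., and $N,d\ge2$. The conditional law of the rewards given $b$ is arbitrary subject to $|r_i|\le1$.

**Assumption 1.** The contexts satisfy $\|b_i\|\le1$, and $(b_1-b_2,\dots,b_1-b_N)$ has a Lebesgue density.

This assumption is in force throughout. The policy, its value and its penalized value are
$$\pi_\theta(b,i)=\frac{e^{b_i^T\theta}}{\sum_je^{b_j^T\theta}},\qquad V(\theta)=\mathbb E\sum_ir_i\pi_\theta(b,i),\qquad J(\theta)=V(\theta)-\lambda\Omega(\theta).$$
Here $\lambda>0$, and $\Omega\ge0$ is twice continuously differentiable. We call $\Omega$ *quadratic* if $\Omega(\theta)=\theta^TQ\theta$ with $Q\succ0$. KYK use $Q=I$. Given a critic $\mu\in\mathbb R^d$, the actor maximizes
$$J(\mu,\theta)=\mathbb E\sum_ib_i^T\mu\,\pi_\theta(b,i)-\lambda\Omega(\theta).$$
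We write $\hat J^t(\mu,\theta)$ for the version that averages over the first $t$ contexts.

### 2.2 Notations

Let $\sigma(u)=1/(1+e^{-u})$, and define
$$A(\theta)=\mathbb E\log\sum_ie^{b_i^T\theta},\qquad \eta(\theta)=\nabla A(\theta)=\mathbb E\sum_i\pi_\theta(b,i)b_i,\qquad F(\theta)=\nabla^2A(\theta).$$
The function $A$ is real analytic and $F\succ0$. Hence $\eta$ is an analytic diffeomorphism of $\mathbb R^d$ onto a bounded open convex set $Z$ (Rockafellar, 1970, Theorem 26.5). Our central object is the penalty as a function of the mean feature vector:
$$h=\Omega\circ\eta^{-1}:Z\to\mathbb R .$$

### 2.3 Compatibility Condition and Robustness

The compatible critic at $\theta$ minimizes
$$\mathbb E\sum_i\pi_\theta(b,i)\{r_i-\mu^T\nabla\log\pi_\theta(b,i)\}^2 .$$
The minimizer is the natural gradient $\mu_\theta=F(\theta)^{-1}\nabla V(\theta)$ (Sutton et al., 1999; Kakade, 2001).

**Definition.** A parameter $\theta$ is *reachable* if it maximizes $J(\mu,\cdot)$ for some $\mu$. A context distribution is *robust* for $\Omega$ if, for all rewards and all $\lambda>0$, every maximizer $\theta^*$ of $J(\theta)$ also maximizes $J(\mu_{\theta^*},\cdot)$.

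Robustness thus says that the optimal policy is always a fixed point of the population version of the KYK algorithm.

## 3 Characterization of Robustness

### 3.1 Hidden Convexity

We begin with two lemmas. Put $\nu(\theta)=F(\theta)^{-1}\nabla\Omega(\theta)$, which is the gradient of $h$ at $\eta(\theta)$.

**Lemma 1.** *The following are equivalent:*

1. *$\theta$ is reachable;*
2. *$\theta$ maximizes $J(\lambda\nu(\theta),\cdot)$;*
3. *$h$ lies above its tangent plane at $\eta(\theta)$.*

*The reachable set is closed and does not depend on $\lambda$. Every maximizer $\theta^*$ of $J(\theta)$ satisfies $\mu_{\theta^*}=\lambda\nu(\theta^*)$.*

*Proof.* We have $J(\mu,\theta)=\mu^T\eta(\theta)-\lambda h(\eta(\theta))$. Stationarity at $\theta$ forces $\mu=\lambda\nu(\theta)$, and for this $\mu$ maximality is the tangent inequality. That inequality is a closed condition that does not involve $\lambda$. The last claim follows from $\nabla V(\theta^*)=\lambda\nabla\Omega(\theta^*)$. ∎

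The second lemma shows that a suitable reward can place the optimum near any prescribed parameter. Its proof is in Supplement A.

**Lemma 2.** *Let $B$ be an open ball centered at $\theta_0\ne0$. There are rewards with $|r_i|\le1/2$ such that $V(\theta_0)>\sup_{\theta\notin B}V(\theta)$.*

**Theorem 1 (Hidden Convexity).** *The following are equivalent:*

- *(a) the context distribution is robust for $\Omega$;*
- *(b) every $\theta$ is reachable;*
- *(c) $h$ is convex.*

*For quadratic $\Omega$, they are also equivalent to:*

- *(d) $J(\mu,\cdot)$ has a unique maximizer for every $\mu\in\mathbb R^d$.*

*Proof.* Lemma 1 gives (b)⇔(c) and (b)⇒(a).

(a)⇒(b). If (b) fails, choose a ball $B$, centered at some $\theta_0\neq0$, whose closure contains no reachable point. Take the rewards of Lemma 2 and put $\Delta=V(\theta_0)-\sup_{B^c}V>0$. If $\lambda\Omega(\theta_0)<\Delta/2$, then
$$J(\theta_0)>\sup_{B^c}V+\Delta/2\ge\sup_{B^c}J+\Delta/2. \tag{1}$$
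So $J$ attains its maximum, and only in $B$. Hence (a) fails.

Now let $\Omega$ be quadratic. Then $h\to\infty$ at the boundary of $Z$, and $J(\mu,\cdot)$ has a maximizer.

(c)⇒(d). Two maximizers would make $h$ affine on a segment. By analyticity, $h$ would be affine on the whole chord of $Z$ through that segment. This contradicts its blow-up at the boundary.

(d)⇒(b). Let $\theta_\mu$ be the unique maximizer. By Danskin's theorem, $\Gamma(\mu)=\max_\theta J(\mu,\theta)$ is differentiable with gradient $\eta(\theta_\mu)$. Fix $\theta$. Since $\eta(\theta)$ is interior to $Z$, the function $\Gamma(\mu)-\mu^T\eta(\theta)$ tends to infinity with $\|\mu\|$. At its minimizer $\eta(\theta_\mu)=\eta(\theta)$, so $\theta=\theta_\mu$. ∎

Assumption 3 of KYK includes uniqueness of the actor's maximizer for fixed $\mu$. When it is imposed for all $\mu$, that clause is condition (d), so it is equivalent to robustness itself. The rest of the paper determines when it holds. First we record what happens when it does not.

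**Corollary 1 (Failure of Inference).** *Let $\Omega$ be quadratic and suppose that the distribution is not robust. Then there are rewards and $\lambda>0$, with a unique optimum $\theta^*$, for which the following holds. For any bounded sequence of critics $\hat\mu_t$, possibly data dependent, and any $\hat\theta_t\in\arg\max\hat J^t(\hat\mu_t,\cdot)$, almost surely*
$$\liminf_t\|\hat\theta_t-\theta^*\|>0,\qquad \liminf_T\frac1T\sum_{t\le T}\{V(\theta^*)-V(\hat\theta_t)\}>0 .$$
*In particular, any confidence region that contains $\hat\theta_t$ and has diameter $o_P(1)$ has coverage tending to zero.*

*Proof.* Start from (1) and add $b_i^T\xi$ to $r_i$, where $\|\xi\|<\min(\Delta/8,1/2)$. The convex function $\xi\mapsto\sup_\theta\{J(\theta)+\xi^T\eta(\theta)\}$ has $\eta(\theta)$ as a subgradient for every maximizer $\theta$. Choose $\xi$ at a point of differentiability. The new optimum $\theta^*$ is then unique and lies in $B$, and the new value function satisfies $V(\theta^*)>\sup_{B^c}V+\Delta/4$.

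Comparison with $\theta=0$ gives $\lambda\Omega(\hat\theta_t)\le2\|\hat\mu_t\|$, so $\hat\theta_t$ is bounded. By the uniform strong law, $\hat J^t\to J$ uniformly on compact sets almost surely. Every limit point of $\hat\theta_t$ is therefore reachable, and so $\hat\theta_t\notin B$ for all large $t$. ∎

The KYK algorithm constrains the norm of its critic, so the corollary applies to it.

### 3.2 Elliptical Contexts

From now on $N=2$, $X=b_1-b_2$ and $\Sigma=\mathbb E XX^T$. We drop an affine term from $A$, which only translates $Z$, and write
$$A(\theta)=\mathbb E\log\cosh(X^T\theta/2).$$
Call the contexts *elliptical* if $\varepsilon\Sigma^{-1/2}X$ is rotation invariant, where $\varepsilon$ is an independent random sign. Let $\kappa$ be the condition number of $\Sigma^{-1/2}Q\Sigma^{-1/2}$. For the ridge penalty this is the condition number of $\Sigma$.

Convexity of $h$ is unchanged by $(X,Q)\mapsto(TX,TQT^T)$ for invertible $T$. For elliptical contexts we may therefore take $X$ to be rotation invariant. For $s>0$, define
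$$a(s)=\tfrac12\mathbb E[X_1\tanh(sX_1/2)],\qquad y=\frac{sa'}{a},\qquad k=-\frac{sa''}{a'},\qquad \gamma=\frac{(2-y)^2}{1+k}.$$
The function $a$ is increasing and strictly concave with $a(0)=0$. Hence $0<y<1$ and $k>0$. Put
$$D=\sup_{s:\,\gamma(s)>1}\frac{y(\gamma-1)^2}{\gamma-y},$$
with $D=0$ if $\gamma\le1$ everywhere.

**Theorem 2 (Sharp Condition Number).** *Elliptical contexts are robust for $\theta^TQ\theta$ if and only if $D(\kappa-1)^2\le4\kappa$.*

*Let $\kappa_0=10.725\ldots$ be the larger root of*
$$\kappa_0+\kappa_0^{-1}=\frac{103+17\sqrt{17}}{16}.$$
*All elliptical contexts are robust when $\kappa\le\kappa_0$. For every $d\ge2$ and every $\kappa>\kappa_0$, some are not.*

*Proof.* We have $\eta(\theta)=a(\|\theta\|)\theta/\|\theta\|$. Thus, for a unit vector $\omega$,
$$h(\rho\omega)=S(\rho)\,\omega^TQ\omega,\qquad\text{where } S(a(s))=s^2.$$
Differentiation gives $\rho S'/S=2/y$ and $\rho^2S''/S=2(1+k)/y^2$.

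It suffices to check convexity on each plane through the origin. On such a plane, let $(q_{ij})$ be the matrix of $Q$ in the orthonormal basis $(\omega,\omega^\perp)$. The first two angular derivatives of $\omega^TQ\omega$ are $2q_{12}$ and $2(q_{22}-q_{11})$. The polar formula for the Hessian gives
$$\nabla^2h=\frac{2S}{\rho^2}\begin{pmatrix}(1+k)q_{11}/y^2&(2/y-1)q_{12}\\(2/y-1)q_{12}&q_{22}+(1/y-1)q_{11}\end{pmatrix}.$$

Scale the restriction of $Q$ so that its eigenvalues are $1$ and $\kappa'\geq1$. Then $\kappa'\le\kappa$, with equality for some plane. As $\omega$ rotates, $q=q_{11}$ ranges over $[1,\kappa']$, while $q_{12}^2=(\kappa'-q)(q-1)$ and $q_{11}q_{22}=\kappa'+q_{12}^2$. The diagonal of the Hessian is positive, and its determinant is nonnegative exactly when
$$\kappa'+(1/y-1)q^2\ge(\gamma-1)(\kappa'-q)(q-1).$$
If $\gamma\le1$, this holds on $[1,\kappa']$. If $\gamma>1$, it holds automatically outside $[1,\kappa']$. It then holds on that interval exactly when the discriminant in $q$ is nonpositive, that is, when
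$$(\gamma-1)^2(\kappa'-1)^2\le4\kappa'(\gamma/y-1).$$
This proves the first claim.

For $\gamma>1$, the ratio $(\gamma-1)^2/(\gamma-y)$ increases in $\gamma$. Since $\gamma\le(2-y)^2$,
$$D\le D_0:=\max_{0<y<1}\frac{y(1-y)(3-y)^2}{4-y}.$$
On $(0,1)$ the derivative of this function has the sign of $y^2-5y+2$. The maximum is therefore attained at $y_0=(5-\sqrt{17})/2$, and $D_0=(71-17\sqrt{17})/2$. The equation defining $\kappa_0$ is $D_0(\kappa_0-1)^2=4\kappa_0$.

For sharpness, let $a_1$ be the function $a$ of the uniform law on the unit ball. Mix that law with the uniform law on the ball of radius $\epsilon$, with weights in the ratio $m\epsilon^{3/2}:1$. Then
$$a(s)\propto m\epsilon^{3/2}a_1(s)+\epsilon a_1(\epsilon s).$$
By dominated convergence, $sa_1'(s)$ and $s^2a_1''(s)$ vanish as $s\to\infty$. At $s=\epsilon^{-1/2}$, letting $\epsilon\to0$ gives
$$k\to0,\qquad y\to\frac{a_1'(0)}{ma_1(\infty)+a_1'(0)}.$$
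Choose $m$ so that this limit equals $y_0$. Then $D\to D_0$. ∎

### 3.3 Robustness in All Coordinates

Applying the ridge penalty to recoded features $TX$ amounts to taking $Q=(T^TT)^{-1}$. Call a distribution *universally robust* if it is robust for every $Q\succ0$. The existence part of the next theorem rests on the following inequality, which is proved in Supplement B.

**Lemma 3.** *Let $L$ be a standard logistic variable and let $f(\tau)=\mathbb E(1-\tau L^2)_+^{21}$. Then, for all $\tau>0$,*
$$G_f(\tau):=4+\frac{2\tau f'(\tau)}{f(\tau)}-\frac{f(\tau)f''(\tau)}{f'(\tau)^2}>0 .$$

**Theorem 3 (Universal Robustness).**

1. *A distribution is universally robust if and only if it is elliptical with $D=0$.*
2. *Such a distribution exists if and only if $d\le42$. An example is given by the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{43}$.*

*Proof.* (1) By Theorem 2, we only need to show that universal robustness forces ellipticity. Fix a unit vector $u$ and let $Q\to I-uu^T$. The limiting function $h$ is convex and nonnegative, so its zero set $\eta(\mathbb Ru)$ is convex. A convex set homeomorphic to $\mathbb R$ lies on a line. This line passes through $\eta(0)=0$ in the direction $F(0)u=\Sigma u/4$.

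Hence $\nabla A(\theta)$ is parallel to $\Sigma\theta$ for every $\theta$, and $A$ is constant on each ellipsoid $\theta^T\Sigma\theta=\text{const}$. The Taylor coefficients of $\log\cosh$ of positive even order are all nonzero. Expanding $A(t\theta)$ at $t=0$ shows that every even moment of $X^T\theta$ depends only on $\theta^T\Sigma\theta$. Since $X$ is bounded, the same is true of the law of $\varepsilon X^T\theta$. The Cramér–Wold theorem gives ellipticity.

(2) Let $X$ be rotation invariant and put $\beta=(d-1)/2$. For $x\ge0$ and $U$ uniform on the unit sphere,
$$\tanh(x/2)=P(|L|<x),\qquad \mathbb E\big[|U_1|\mathbf 1\{|U_1|>x\}\big]\propto(1-x^2)_+^\beta .$$
Therefore $a(s)\propto f(s^{-2})$, where now
$$f(\tau)=\mathbb E\Big[\|X\|\big(1-\tau L^2/\|X\|^2\big)_+^\beta\Big]$$
and $L$ is independent of $X$. At $\tau=s^{-2}$ we have $y=-2\tau f'/f$ and $k=3+2\tau f''/f'$. Consequently
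$$1+k-(2-y)^2=y\,G_f(\tau), \tag{2}$$
so $D=0$ exactly when $G_f\ge0$ on $(0,\infty)$.

*Existence.* For the unit sphere of $\mathbb R^{43}$ we have $\beta=21$, so Lemma 3 and (2) give $D=0$. The projection to $d\le42$ coordinates is rotation invariant, has a density, and has the same function $a$.

*Nonexistence.* Let $d\ge4$ and suppose that $G_f\ge0$. Then $ff''\le4f'^2$, so $f^{-3}$ is convex. Its derivative $3|f'|f^{-4}$ is therefore bounded near $0$. By monotone convergence,
$$|f'(0+)|=\beta\,\mathbb EL^2\,\mathbb E\|X\|^{-1}<\infty.$$
Fatou's lemma and the mean value theorem now give
$$\beta(\beta-1)\,\mathbb EL^4\,\mathbb E\|X\|^{-3}\le\liminf_{\tau\downarrow0}\frac{f'(\tau)-f'(0+)}\tau\le\frac{4f'(0+)^2}{f(0)}.$$
The logistic kurtosis is $\mathbb EL^4/(\mathbb EL^2)^2=21/5$, so this reads
$$\frac{21}{20}\cdot\frac{d-3}{d-1}\cdot\frac{\mathbb E\|X\|\;\mathbb E\|X\|^{-3}}{(\mathbb E\|X\|^{-1})^2}\le1. \tag{3}$$
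Since $X$ has a density, $\|X\|$ is not constant, and the last factor exceeds $1$ by Cauchy–Schwarz. The product of the first two factors is at least $1$ when $d\ge43$. Hence $d\le42$. ∎

### 3.4 Penalties Robust to All Contexts

Lei et al. (2017) penalize by $\theta^T\Sigma\theta=\mathbb E(X^T\theta)^2$, which does not depend on the coordinates. We now consider all penalties that average a function of the logit. Let $K(u)$ be the Kullback–Leibler divergence of $\mathrm{Bernoulli}(\sigma(u))$ from $\mathrm{Bernoulli}(1/2)$.

**Theorem 4 (Uniqueness of Entropy).** *Let $\varphi\ge0$ be even, nonconstant and twice continuously differentiable, and fix $d\ge2$. Every context distribution is robust for $\Omega(\theta)=\mathbb E\varphi(X^T\theta)$ if and only if $\varphi=c_1K+c_2$ with $c_1>0$.*

*Proof.* Put $\psi=\varphi'/\sigma'$. Since $F(\theta)=\mathbb E[\sigma'(X^T\theta)XX^T]$, the vector $\nu(\theta)$ is the least-squares coefficient of $\psi(X^T\theta)$ on $X$ with weights $\sigma'(X^T\theta)$.

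We have $K'(u)=u\sigma'(u)$, so $\varphi=c_1K+c_2$ exactly when $\psi(u)=c_1u$. In that case $\nu(\theta)=c_1\theta$ and $\nabla^2h=c_1F^{-1}$. As $c_1\ne0$, robustness holds exactly when $c_1>0$.

If the odd function $\psi$ is not linear, choose $u_1,u_2>0$ with $\psi(u_1)/u_1\ne\psi(u_2)/u_2$. Let $e_1,\dots,e_d$ be the standard basis and write $\nu=\nu(e_1)$. If $\theta=e_1$ is reachable, then Lemma 1 and the second-order condition in the direction $e_2$ give
$$M:=\mathbb E\big[\{\varphi''(X_1)-\sigma''(X_1)X^T\nu\}X_2^2\big]\ge0 .$$

Start from the uniform law on the $d$ points $u_1e_1,\ u_2e_1+e_2,\ e_3,\dots,e_d$. The regression interpolates at these points, so its second coefficient is
$$\nu_2^0=\psi(u_2)-u_2\psi(u_1)/u_1\ne0.$$
Mix in mass $|t|^{-5/2}$ at the point $e_1+te_2$. As $|t|\to\infty$, this changes $F(e_1)$ and $\nabla\Omega(e_1)$ by $o(1)$. Therefore
$$M=O(1)-\sigma''(1)\{\nu_2^0+o(1)\}\operatorname{sign}(t)\,|t|^{1/2},$$
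which is negative for a suitable $t$.

By continuity, $M$ stays negative after convolution with the uniform law on a small ball. Shrinking $X$ and enlarging $\theta$ by the same factor then gives a distribution that satisfies Assumption 1 and has an unreachable parameter. Theorem 1 completes the proof. ∎

## 4 Examples

**The simulation design of KYK.** Their two contexts are independent Gaussian vectors in $\mathbb R^4$ brought to unit length. Then $X$ is rotation invariant and $\kappa=1$, so the design is robust. However, $P(\|X\|\le t)\asymp t^3$, so $\mathbb E\|X\|^{-3}=\infty$ and (3) fails. Hence $D>0$. By Theorem 2, a sufficiently large change of units in a single variable destroys robustness.

**Whitening.** The penalty of Lei et al. has $\kappa=1$, so it is robust for all elliptical contexts in every dimension. The ridge penalty loses this guarantee once the condition number of $\Sigma$ exceeds $\kappa_0$. Whitening does not suffice for general contexts, as Theorem 4 with $\varphi(u)=u^2$ shows.

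## 5 Conclusion

A compatible critic gives the actor the correct gradient, but an actor that maximizes globally also needs $h$ to be convex. This condition involves only the contexts and the penalty, so it can be examined before any reward is observed. Whitening secures it for elliptical contexts. An entropy penalty secures it for all contexts, although that penalty is bounded and so does not by itself ensure that a finite optimum exists.

Our results have three limits. Robustness makes the optimum a fixed point, and convergence of an iteration to that point is a separate question. Theorems 2–4 concern two arms. Finally, the necessity of convexity uses the density in Assumption 1, whereas its sufficiency needs only bounded contexts and $F\succ0$.

# Supplementary Material

Section A proves Lemma 2, and Section B proves Lemma 3.

## A Proof of Lemma 2

Compactify $\mathbb R^d$ by adding a point at infinity in each direction $u$. Assign to that point the policy that is uniform on $\arg\max_ib_i^Tu$. For each $u$, ties have probability zero. Hence $\theta\mapsto\pi_\theta$ is continuous from the compactification into $(L^1)^N$.

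Consider the mixtures $\int\pi_\theta\,dm(\theta)$, where $m$ is a probability measure on the complement of $B$ in the compactification. They form a compact convex set. If $\pi_{\theta_0}$ is not in this set, the Hahn–Banach theorem gives a strictly separating element of $(L^\infty)^N$. After scaling, it is the required reward.

Suppose instead that
$$\pi_{\theta_0}(b,\cdot)=\int\pi_\theta(b,\cdot)\,dm(\theta)\quad\text{almost surely}. \tag{A.1}$$
Identify $b$ with its vector of differences. Then (A.1) holds on a set of positive Lebesgue measure. By polar coordinates, there is a set $\mathcal S$ of positive measure such that every $b\in\mathcal S$ has no ties under $\theta_0$, and (A.1) holds at $tb$ for a set of $t>0$ of positive measure.

Fix $b\in\mathcal S$. For finite $\theta$, write $\pi_\theta(tb,i)=e^{-tc_i}/\sum_je^{-tc_j}$ with $\min_jc_j=0$. For complex $t$ with $|\arg t|<\alpha$, any term with negative real part has modulus at most $e^{-\pi/(2\tan\alpha)}$. For small $\alpha$, the denominator therefore has real part at least $1/2$, uniformly in $\theta$. The policies at infinity do not depend on $t$. So both sides of (A.1), evaluated at $tb$, are holomorphic in this sector, and they agree for all $t>0$.

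Label the arms so that arm 1 is best under $\theta_0$. Letting $t\to\infty$ shows that arm 1 is the unique best arm for $m$-almost every $\theta$. For $i\geq 2$ put $c_i(\theta)=(b_1-b_i)^T\theta\in(0,\infty]$. The identity for arm $i$ gives
$$e^{-tc_i(\theta_0)}\ge\frac1N\int e^{-tc_i(\theta)}\,dm(\theta)\qquad(t>0),$$
so $c_i(\theta)\ge c_i(\theta_0)$ almost everywhere. Since $\pi_\theta(b,1)$ is strictly increasing in each $c_i$, the identity for arm 1 forces equality.

Thus $m$-almost every $\theta$ is finite, and $\theta-\theta_0$ is orthogonal to all the differences $b_i-b_j$. Apply this to $d$ elements of $\mathcal S$ whose differences span $\mathbb R^d$. It follows that $m$ is the point mass at $\theta_0\in B$, a contradiction. ∎

## B Proof of Lemma 3

The proof compares $f$ with an exact solution of $G=0$ and counts sign changes, in the manner of Karlin and Studden (1966). The density of $|L|$ is $p(\ell)=1/(1+\cosh\ell)$, which satisfies $p'=-p\tanh(\ell/2)$. The first even moments are
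$$\mathbb EL^2=\pi^2/3,\qquad\mathbb EL^4=7\pi^4/15,\qquad\mathbb EL^6=31\pi^6/21.$$
The ratios $q_j=-f^{(j)}(0)/f^{(j-1)}(0)$ are therefore $q_1=7\pi^2$, $q_2=28\pi^2$ and $q_3=2945\pi^2/49$. Hence
$$G_f(0)=0,\qquad G_f'(0)=4q_3-30q_1>0 .$$
If the lemma fails, $G_f$ has a first positive zero $\tau$, and $G_f'(\tau)\le0$. We will show that $G_f'(\tau)>0$. Write $s=\tau^{-1/2}$ and $y=-2\tau f'(\tau)/f(\tau)$. As in Sections 3.2 and 3.3, $0<y<1$.

### B.1 A Comparison Function

Let
$$g(t)=\frac{2C}{1+\sqrt{1+ct}},\qquad c=s^2\{(1-y)^{-2}-1\},\qquad C=f(\tau)\,\frac{2-y}{2(1-y)}.$$
With $u=\sqrt{1+ct}$, we have $-2tg'/g=1-1/u$ and $gg''/g'^2=3+1/u$. Thus $G_g\equiv0$. The choice of $c$ and $C$ gives $g=f$ and $g'=f'$ at $\tau$. Since $G_f(\tau)=0$, also $g''=f''$ at $\tau$. Consequently $G_f'(\tau)$ has the sign of $(g-f)'''(\tau)$.

Define a probability density on $(0,\infty)$ by
$$p_0(\ell)\propto\int_0^cv^{-1/2}(1+\ell^2/v)^{-45/2}\,dv.$$
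The substitution $x=\ell/\sqrt{1-t\ell^2}$ gives
$$\int_0^\infty\frac{(1-t\ell^2)_+^{21}}{\sqrt v\,(1+\ell^2/v)^{45/2}}\,d\ell=\int_0^\infty\frac{dx}{\sqrt v\,\{1+(t+1/v)x^2\}^{45/2}}=\frac{\text{const}}{\sqrt{1+tv}}.$$
Averaging over $v$, we obtain
$$g(t)=\frac Cc\int_0^c\frac{dv}{\sqrt{1+tv}}=C\int_0^\infty(1-t\ell^2)_+^{21}p_0(\ell)\,d\ell. \tag{B.1}$$

Put
$$\delta=p-Cp_0,\qquad W=\frac{\ell^2}{1-\tau\ell^2},\qquad I_j=\int_0^sW^j(1-\tau\ell^2)^{21}\delta(\ell)\,d\ell.$$
For $j\le 3$, $I_j$ is a positive multiple of $(-1)^j(f-g)^{(j)}(\tau)$. So $I_0=I_1=I_2=0$, and it remains to prove that $I_3>0$.

### B.2 Bounds on the Parameters

Integration by parts gives
$$f(\tau)=-2\tau f'(\tau)+\int_0^s\ell\tanh(\ell/2)(1-\tau\ell^2)^{21}p\,d\ell .$$
Therefore
$$\frac1y=1+\frac1{42\tau}\cdot\frac{\int\chi(\ell)(1-\tau\ell^2)_+^{20}\,\ell^2p\,d\ell}{\int(1-\tau\ell^2)_+^{20}\,\ell^2p\,d\ell},\qquad \chi(\ell)=\frac{\tanh(\ell/2)}\ell-\tau\ell\tanh(\ell/2).$$
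Both $\chi$ and $(1-\tau\ell^2)_+^{20}$ are nonincreasing. By Chebyshev's association inequality, the ratio of integrals is at least
$$\frac{\int\chi\,\ell^2p\,d\ell}{\int\ell^2p\,d\ell}=\frac3{\pi^2}-3\tau.$$
With $z=s^2/\pi^2$, this gives $y\le14/(z+13)$. Since $f\le1$, for $z>1$ we get
$$c\le28\pi^2\,\frac{z(z+6)}{(z-1)^2},\qquad C\le\frac{z+6}{z-1}.$$
Both bounds decrease in $z$. Evaluating them at $z=12$ and $z=63$ gives
$$s>11\ \Rightarrow\ c<500,\qquad\qquad s>25\ \Rightarrow\ c<320\ \text{ and }\ C<1.2. \tag{B.2}$$

### B.3 Counting Zeros

Let $P=p/\ell$ and $P_0=p_0/\ell$. Substituting $v=\ell^2w$ in the definition of $p_0$ and differentiating, we find
$$-P_0'\propto\ell^{-2}(1+\ell^2/c)^{-45/2},\qquad -P'=\ell^{-2}\,\frac{1+\cosh\ell+\ell\sinh\ell}{(1+\cosh\ell)^2}.$$
Set $\Lambda=P'/P_0'>0$ and $H=P-\Lambda P_0$. Then
$$(p/p_0)'=-\frac{P_0'H}{P_0^2},\qquad H'=-\Lambda'P_0,\qquad \frac{\Lambda'}\Lambda=\frac{\ell(2-\cosh\ell)}{1+\cosh\ell+\ell\sinh\ell}+\frac{45\ell}{c+\ell^2}.$$
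So $(p/p_0)'$ has the sign of $H$, and $H'$ has the sign of
$$\Psi(\ell)=(c+\ell^2)(\cosh\ell-2)-45(1+\cosh\ell+\ell\sinh\ell).$$

Write $\Psi=\sum_j\psi_j\ell^{2j}/(2j)!$. The coefficients are
$$\psi_0=-c-90,\qquad\psi_1=c-137,\qquad\psi_j=c+4j^2-92j-45\quad(j\ge2).$$
The sequence $\psi_1,\psi_2,\dots$ decreases and then increases, so the full sequence has at most three sign changes. By Descartes' rule for power series (Pólya and Szegő, 1976, Part V), the number of positive zeros is at most the number of sign changes. Thus $\Psi$ has at most three positive zeros.

Since $H(\infty)=0$, Rolle's theorem shows that $H$ has at most three positive zeros. A second application, to $p/p_0-C$, shows that $\delta$ has at most four. For large $\ell$ we have $\Psi>0$, and hence $H<0$. Also $\delta<0$ for large $\ell$, because $p_0$ decays only polynomially.

### B.4 The Sign of $I_3$

The function $\delta$ changes sign at least three times in $(0,s)$. Otherwise some polynomial in $W$ of degree at most two would have the same sign as $\delta$, contradicting $I_0=I_1=I_2=0$. By Section B.3, two cases remain.

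**Case 1: the signs of $\delta$ on $(0,s)$ are $-,+,-,+$.** Let $W_1,W_2,W_3$ be the values of $W$ at the sign changes. Then
$$I_3=\int_0^s\prod_{i=1}^3(W-W_i)\,(1-\tau\ell^2)^{21}\delta\,d\ell>0.$$

**Case 2: the signs are $+,-,+,-$ or $-,+,-,+,-$.** The zero count gives $\delta\le0$ on $[s,\infty)$. Inside $(0,s)$, the function $H$ takes the signs $-,+,-$ in this order, so $\Psi$ takes the signs $+,-$ in this order. The zero count for $H$ gives $H\le0$ on $[s,\infty)$.

We first show that $s>25$. Using $\ell\cosh\ell\le(1+\ell)\sinh\ell$ and $\ell\le\sinh\ell$,
$$\Psi'=(c+\ell^2-90)\sinh\ell-43\ell\cosh\ell-4\ell\ \ge\ (c+\ell^2-43\ell-137)\sinh\ell.$$
If $c>500$, then $\Psi$ increases on $(0,11]$. This forces $s>11$, which contradicts (B.2). So $c\le500$. The mixture form of $p_0$ gives
$$(\log(p/p_0))'\ge\frac{45\ell}{c+\ell^2}-\tanh(\ell/2),$$
and the right side is positive at $\ell=25$. Hence $H(25)>0$, and so $s>25$. By (B.2), $c<320$ and $C<1.2$.

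Next we compare fourteenth moments. Differentiating (B.1) seven times at $0$ gives
$$\int_0^\infty\ell^{14}p_0\,d\ell=\frac{14!\,(c/4)^7}{8!\cdot21\cdot20\cdots15}<14!,$$
because $80^7<2.1\times10^{13}$ and the denominator exceeds $2.3\times10^{13}$. On the other hand, $p\ge2e^{-\ell}-4e^{-2\ell}$ gives $\int_0^\infty\ell^{14}p\,d\ell>1.9\cdot14!$. Therefore
$$\int_0^s\ell^{14}\delta\,d\ell\ge\int_0^\infty\ell^{14}\delta\,d\ell>0. \tag{B.3}$$

Finally, on $(0,s)$ we have $\ell^{14}=(1-\tau\ell^2)^{21}\Pi(W)$, where $\Pi(W)=W^7(1+\tau W)^{14}$. Let $W_1<\dots<W_4$ be the values of $W$ at the sign changes of $\delta$, taking $W_1=0$ if there are only three. Let $\Pi_3$ be the cubic that interpolates $\Pi$ at these points.

The third and fourth derivatives of $\Pi$ are positive on $(0,\infty)$. Hence $\Pi_3$ has leading coefficient $\alpha>0$, and $\Pi-\Pi_3$ has the sign of $\prod_i(W-W_i)$. That sign is opposite to the sign of $\delta$, so
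$$0\ge\int_0^s(\Pi-\Pi_3)(W)\,(1-\tau\ell^2)^{21}\delta\,d\ell=\int_0^s\ell^{14}\delta\,d\ell-\alpha I_3 .$$
By (B.3), $I_3>0$.

In both cases $G_f'(\tau)>0$, which contradicts the choice of $\tau$. ∎
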